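\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\freg}{f_{\mathrm{reg}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\rho}{\varrho}

\title{Orders of the saturation, splitting and topological transitions in systems with repulsive interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean-field free energy of a confined gas of repelling particles, with no symmetry assumption. The gas changes phase when its density reaches a ceiling, when a cavity opens, when a new component is born, or when a neck breaks. We show that one local variational problem governs all four events. For Coulomb and Yukawa gases in dimension $d\geq2$, at a nondegenerate and transversally crossed point defect of an otherwise regular droplet, the orders are respectively $3+d/2$, $3+d/2$, $1+d/2$ (with a logarithm if $d=2$) and $2+d/2$, and the amplitudes are explicit. The first three laws have counterparts for Riesz-type kernels, as statements about the excess over a given reference state. For the planar Coulomb gas in a real-analytic, strictly subharmonic trap of varying strength we classify all transitions. One occurs exactly when the free boundary is singular, and its order is $2+1/p$, where $p\in\{1,2,\dots,\infty\}$ is read off from the singularity.
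\end{abstract}

\section{Introduction}

A large system of repelling particles responds to a constraint by rearranging its density. When the rearrangement changes in kind, the free energy becomes singular. The best understood example is the pushed-to-pulled transition at a hard wall \cite{MS}. Cunden, Facchi, Ligab\`o and Vivo showed that, for radial Coulomb, Yukawa and zero-range gases, it is of third order in every dimension \cite{CFLV,CFLV2}. At the end of \cite{CFLV} they listed the other transitions seen in constrained log-gases (Douglas--Kazakov, evaporation, splitting-merging, change of topology) and proposed the search for a unified theory. That proposal is the subject of this paper.

The setting is the following. A gas with pair interaction $\Phi$ and external potential $V_t$ is held in a compact container $K\subset\R^d$. Its mean-field free energy is
\begin{equation}
f(t)=\inf_\rho\EE[\rho],\qquad
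\EE[\rho]=\frac12\iint\Phi(x-y)\,\de\rho(x)\de\rho(y)+\int V_t\,\de\rho ,
\label{eq:f}
\end{equation}
where $\rho$ runs over the probability measures on $K$. For the usual kernels this is the limit of $-(\beta N^2)^{-1}\log Z_N$ \cite{CGZ}. The support of the minimizer is the \emph{droplet}. A gas without walls in a confining potential is obtained by taking for $K$ a large ball. The parameter $t$ can be the strength of the trap, or the Lagrange multiplier of a linear statistic. The \emph{order} of the transition at $t=0$ is
\[
\sup\{\gamma:\ f(t)=\text{polynomial}+O(|t|^\gamma)\text{ as $t\to0$ from both sides}\}.
\]
If it is infinite, we say that there is no transition.

For the one-dimensional log-gas much is known. The opening of a gap \cite{GW,BE} and the saturation of a ceiling \cite{DK,LM} are of third order, the birth of a cut carries a logarithm \cite{Ey}, and multicritical points give the orders $2+1/p$ \cite{Ka,PS}. A general theory on the line is developed in \cite{KM,MOR}. In higher dimensions the results we know of concern solvable models. These include radial plasmas \cite{ATW,CMM}, the Ginibre ensemble with a point charge \cite{BBLM,BSY}, and a harmonic Riesz gas detaching from a flat wall, for which Li and Wang found the birth exponents of Table~\ref{tab} \cite{LW}. Integrable descriptions of Laplacian growth predict the one-dimensional multicritical behaviour at planar cusps \cite{TWZ}. For general potentials, the perturbation theory of \cite{Sch,SS,BLS} applies to smooth droplets, that is, away from the transitions.

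What do these transitions have in common? At equilibrium several quantities must be nonnegative: the density, the room left under a ceiling, the effective potential, and the amount of gas across a neck. We call each of them a \emph{slack}. Continue the equilibrium state smoothly through $t=0$, ignoring these inequalities. If a slack becomes negative, to a depth $\eps$ over an $n$-dimensional region of size $\ell$, then repairing it changes the free energy by an amount of order
\begin{equation}
\eps^2\ell^{\,n+2\sigma}.
\label{eq:master}
\end{equation}
Here $\sigma$ depends on the slack and on the decay $\widehat\Phi(k)\sim|k|^{-2s}$. At a nondegenerate minimum $\eps\propto t$ and $\ell\propto\sqrt t$, which gives Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\hline
 & $(n,\sigma)$ & order & log-gas & Coulomb & Coulomb\\
 & & & $d=1$ & $d=2$ & $d=3$\\
\hline
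saturation (Douglas--Kazakov) & $(d,s)$ & $2+d/2+s$ & $3$ & $4$ & $9/2$\\
cavity (gap if $d=1$) & $(d,s)$ & $2+d/2+s$ & $3$ & $4$ & $9/2$\\
birth ($s\leq d/2$) & $(d,-s)$ & $2+d/2-s$ & $2$ (log) & $2$ (log) & $5/2$\\
neck ($s=1$, $d\geq2$) & $(d-1,\frac12)$ & $2+d/2$ & -- & $3$ & $7/2$\\
\hline
\end{tabular}
\caption{Exponents at a nondegenerate defect that is crossed transversally.}
\label{tab}
\end{table}

We first solve the local problem that fixes the constant in \eqref{eq:master}, in the nondegenerate case with $|\sigma|\leq1$ (Theorem~\ref{th:ellipsoid}). We then prove \eqref{eq:master} for the first three mechanisms and general kernels, taking the continued state as given (Theorem~\ref{th:general}). For Coulomb and Yukawa gases in $d\geq2$, with a droplet that is regular away from the defect, we construct the continued state and add the fourth mechanism (Theorem~\ref{th:yukawa}). Through a neck, the continued droplet has negative thickness. Finally, for the planar Coulomb gas in an analytic trap with $\Delta V>0$ and varying strength, we drop all assumptions on the shape of the droplet and determine the order of every transition (Theorem~\ref{th:plane}).

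Two items on the list of \cite{CFLV} are covered only in part. We treat the detachment of a small cloud, but not the evaporation of a single particle \cite{NMV}. We also leave aside the non-smooth statistics used in \cite{ATW,CMM}.

\section{Constrained equilibrium measure}

We make the following assumption, with $0\leq s<1+d/2$.
\begin{quote}
(A) Near $K-K$ and up to an additive constant, $\Phi$ agrees with an even kernel whose Fourier transform $\widehat\Phi$ is continuous and positive, with $|k|^{2s}\widehat\Phi(k)\to1$ as $k\to\infty$.
\end{quote}
After normalization this covers the delta ($s=0$) and Yukawa ($s=1$) kernels. It also covers the Riesz kernels with symbol $|k|^{-2s}$, among them the Coulomb ($s=1$) and logarithmic ($s=d/2$) ones. Indeed, such a kernel is $\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}G_\tau\,\de\tau$ up to a constant, where $G_\tau$ is the heat kernel. The part $\tau>T$, with $G_\tau(0)$ subtracted, tends to zero in $C^\infty_{\rm loc}$ as $T\to\infty$. Multiplying that part by a fixed cutoff gives (A) for large $T$.

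Write $\|\nu\|^2=(2\pi)^{-d}\int\widehat\Phi\,|\hat\nu|^2$ for the energy of a signed measure. Let $\|w\|_*$ be the supremum of $\int w\,\de\nu$ over neutral $\nu$ on $K$ with $\|\nu\|\leq1$. For test functions, $\|w\|_*^2\leq(2\pi)^{-d}\int|\hat w|^2/\widehat\Phi$. If $(-\Delta+m^2)\Phi=\delta$, then also
\begin{equation}
\|w\|_*^2\leq\int|\nabla w|^2+m^2w^2\quad(w\in H^1\cap C_c),\qquad
\|\operatorname{div}X\|^2\leq\int|X|^2 .
\label{eq:dirichlet}
\end{equation}

A \emph{reference state} is a signed measure $\rho^0$ on $K$, of mass one and finite energy, together with its effective potential $u^0=\Phi*\rho^0+V-\mu$, where $\mu$ is a constant. All we use about $u^0$ is the expansion
\begin{equation}
\EE[\rho]-\EE[\rho^0]=\frac12\|\rho-\rho^0\|^2+\int u^0\,\de(\rho-\rho^0).
\label{eq:expand}
\end{equation}
If $\rho^0\geq0$, $u^0\geq0$ and $\int u^0\de\rho^0=0$, then $\rho^0$ is the minimizer. In general, the \emph{excess free energy} $F=f-\EE[\rho^0]$ satisfies
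\begin{align}
F&\leq\frac12\|\nu\|^2+\int u^0\,\de\nu
&&\text{if $\nu$ is neutral and }\rho^0+\nu\geq0,\label{eq:U}\\
F&\geq-\int(u^0+w)\,\de\rho^0-\frac12\|w\|_*^2
&&\text{if }u^0+w\geq0\text{ on }K.\label{eq:L}
\end{align}
The second bound follows from \eqref{eq:expand} and $\frac12\|\nu\|^2\geq\int w\,\de\nu-\frac12\|w\|_*^2$.

We shall insert test functions that live on a small scale $\ell$. On $\R^n$ put $|\psi|_\sigma^2=(2\pi)^{-n}\int|k|^{2\sigma}|\hat\psi|^2$. For $\psi\in C_c^\infty(\R^d)$ and $\ell\to0$, dominated convergence gives
\begin{equation}
\|\psi(\cdot/\ell)\|^2=\ell^{d+2s}\big(|\psi|_{-s}^2+o(1)\big),\qquad
\|\psi(\cdot/\ell)\|_*^2\leq\ell^{d-2s}\big(|\psi|_{s}^2+o(1)\big).
\label{eq:scale}
\end{equation}
The first relation requires $s<d/2$ or $\int\psi=0$.

\section{The local problem}

Let $n\geq1$ and $-n/2<\sigma<1+n/2$. A \emph{profile} is a continuous function $q$ on $\R^n$ with $\liminf_{|y|\to\infty}q(y)>0$. Define
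\begin{equation}
\JJ_{n,\sigma}[q]=\sup\Big\{-\int qw-\frac12|w|_\sigma^2:\ 0\leq w\in C_c^\infty(\R^n)\Big\}.
\label{eq:J}
\end{equation}
This is positive as soon as $q$ takes a negative value. The next lemma is the reason why the bounds \eqref{eq:U} and \eqref{eq:L} will meet.

\begin{lemma}\label{lem:dual}
For every profile $q$,
\[
\JJ_{n,\sigma}[q]=\inf\Big\{\frac12|\nu|_{-\sigma}^2:\ \nu\in C_c^\infty(\R^n),\ \int\nu=0,\ q+\nu>0\Big\}<\infty .
\]
\end{lemma}

\begin{proof}
For admissible $w$ and $\nu$ we have $-\int qw\leq\int\nu w\leq\frac12|\nu|_{-\sigma}^2+\frac12|w|_\sigma^2$. So the supremum is at most the infimum.

The set $\mathcal C=\{\nu\in C_c^\infty:q+\nu>0\}$ is convex, and $\int\nu$ takes every real value on it because $\liminf q>0$. Its neutral elements have finite norm $|\cdot|_{-\sigma}$. Let $\nu_*$ be the element of least norm in their Hilbert space closure. Extend the functional $\langle\nu_*,\cdot\rangle_{-\sigma}$ from neutral test functions to a distribution $w$, which is determined up to a constant. The function
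\[
M\mapsto\inf\Big\{\langle w,\nu\rangle:\nu\in\mathcal C,\ \int\nu=M\Big\}
\]
is convex, nowhere $+\infty$, and equal to $|\nu_*|_{-\sigma}^2$ at $M=0$. It therefore has a supporting line there. Choosing the constant accordingly, we get $\langle w,\nu\rangle\geq|\nu_*|_{-\sigma}^2$ for all $\nu\in\mathcal C$.

Since $\mathcal C$ is stable under adding nonnegative test functions, $w$ is a positive measure. For large $R$ and small $\delta$ there is $\nu\in\mathcal C$ with $\nu\leq\delta-q$ on $B_R$ and $\nu\leq0$ outside. Letting $\delta\to0$ and then $R\to\infty$ gives
\[
\int(1+|q|)\,\de w<\infty,\qquad-\int q\,\de w\geq|\nu_*|_{-\sigma}^2 .
\]
Testing against derivatives shows that $\hat w=|k|^{-2\sigma}\hat\nu_*$ almost everywhere, so $|w|_\sigma=|\nu_*|_{-\sigma}$. Hence the functional in \eqref{eq:J} is at least $\frac12|\nu_*|^2_{-\sigma}$ at $w$. Smooth truncations of $w$ converge in total variation and in $H^\sigma$, and hence in $|\cdot|_\sigma$ because $\sigma>-n/2$. Mollifying them completes the proof.
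\end{proof}

For a quadratic profile the optimal $w$ lives on an ellipsoid. This is classical for $\sigma=-1$ and for Hertz's contact problem ($n=2$, $\sigma=-\frac12$). Formulas for fractional powers on balls and ellipsoids are in \cite{Dy,AJS}, and the Fourier computation below follows the method used for Riesz energies in \cite{FMM}. We include the proof because we need the value of $\JJ$ for both signs of $\sigma$.

\begin{theorem}\label{th:ellipsoid}
Let $|\sigma|\leq1$, $\sigma>-n/2$, $\gamma=2+n/2+\sigma$, and let $H$ be a positive definite matrix. Let $A(\Sigma)$ be the average of $(\theta\cdot\Sigma\theta)^{2-\gamma}$ over unit vectors $\theta$. Then $\log A(\Sigma)+\frac14\tr(H\Sigma)$ has a unique positive definite minimizer $\Sigma$, and
\begin{equation}
\JJ_{n,\sigma}\big[\tfrac12y\cdot Hy-1\big]
=\frac{\pi^{n/2}\,\Gamma(n/2)}{4^\sigma\,\Gamma(\gamma+1)\,\Gamma(\gamma-2)\,A(\Sigma)} .
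\label{eq:amplitude}
\end{equation}
If $H=\lambda\,\mathrm{Id}$, then $1/A(\Sigma)=\big(4(\gamma-2)/(n\lambda)\big)^{\gamma-2}$.
\end{theorem}

\begin{proof}
The function to be minimized is strictly convex by H\"older's inequality. It is lower semicontinuous and coercive on the closed cone of semidefinite matrices. At a singular $\Sigma$ with $A(\Sigma)<\infty$, its derivative in the direction $\mathrm{Id}$ is $-\infty$, because $2(\gamma-1)\geq n$ makes $(\theta\cdot\Sigma\theta)^{1-\gamma}$ non-integrable. So the minimizer is positive definite and $H=-4\nabla\log A(\Sigma)$. By homogeneity $\tr(H\Sigma)=4(\gamma-2)$.

Put $Q(y)=\frac12y\cdot Hy$, $E_R=\{y\cdot\Sigma^{-1}y<R\}$ and
\[
w_R=c\,(R-y\cdot\Sigma^{-1}y)^{1+\sigma}\,\mathbf 1_{E_R},\qquad
\frac1c=\frac{4^\sigma\Gamma(2+\sigma)\Gamma(\gamma-2)}{\Gamma(n/2)}\sqrt{\det\Sigma}\,A(\Sigma).
\]
The Fourier transform of $(1-|y|^2)^{1+\sigma}\mathbf 1_{|y|<1}$ is $2^{\gamma-1}\pi^{n/2}\Gamma(2+\sigma)|k|^{1-\gamma}J_{\gamma-1}(|k|)$. The Weber--Schafheitlin integral \cite[\S13.4]{Wat} gives
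\[
\int_0^\infty k^{\gamma-4}J_{\gamma-1}(k)\cos(kx)\,\de k=2^{\gamma-4}\,\Gamma(\gamma-2)\big(1-2(\gamma-2)x^2\big),\qquad|x|<1 .
\]
This converges for $2<\gamma<9/2$, and holds in the sense of distributions for all $\gamma>2$ by analytic continuation. Fourier inversion in polar coordinates now gives, for $y\in E_1$,
\[
(-\Delta)^\sigma w_1(y)=\frac1{A(\Sigma)}\operatorname*{avg}_\theta\,(\theta\cdot\Sigma\theta)^{2-\gamma}\Big(1-2(\gamma-2)\frac{(\theta\cdot y)^2}{\theta\cdot\Sigma\theta}\Big)=1-Q(y).
\]
By scaling, $(-\Delta)^\sigma w_R=R-Q$ in $E_R$.

We claim that $(-\Delta)^\sigma w_1\geq1-Q$ outside $E_1$. Let first $\sigma<0$. The positive measure $\partial_Rw_R$ has Riesz potential $1$ in $E_R$. By lower semicontinuity and the maximum principle for Riesz potentials of order at most two \cite[Ch.~I]{La}, this potential is at most $1$ everywhere. Integrating from $1$ to a large $R$ gives the claim.

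Let next $\sigma\geq0$, and choose $R>1$ with $y\in\partial E_R$. If $\sigma<1$, then $(-\Delta)^\sigma w_R$ is continuous, and $w_R-w_1\geq0$ vanishes at $y$. Hence $(-\Delta)^\sigma w_1(y)\geq(-\Delta)^\sigma w_R(y)=R-Q(y)$. If $\sigma=1$, then $R-Q(y)$ is the interior limit of $-\Delta w_R$ at $y$, which is negative, while $\Delta w_1(y)=0$. This proves the claim.

It follows that $\int(1-Q)w\leq\langle w_1,w\rangle_\sigma$ for every admissible $w$, with equality if $w$ is supported in $E_1$. Such functions approximate $w_1$, by dilation and mollification. Thus $\JJ=\frac12|w_1|_\sigma^2=\frac12\int(1-Q)w_1$. The covariance of the normalized $w_1$ is $\Sigma/(2\gamma)$, so $\JJ=\gamma^{-1}\int w_1$. This is \eqref{eq:amplitude}.
\end{proof}

\section{Riesz-type interaction}

Let $B$ be a fixed ball centred at the origin. We say that continuous functions $P_t$ on $B$ \emph{have profile $q$ at scales} $\eps(t),\ell(t)\to0$ if, as $t\downarrow0$,
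\[
\eps^{-1}P_t(\ell y)\to q(y)\ \text{ locally uniformly},\qquad P_t(x)\geq0\ \text{ for }|x|\geq C\ell .
\]

\begin{theorem}\label{th:general}
Assume (A) and $B\subset K$. Let $(\rho^0_t,u^0_t)$ be reference states for $V_t$ such that $u_t^0$ vanishes $|\rho^0_t|$-almost everywhere. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] \emph{Cavity.} $u^0_t\geq0$ on $K$, $u_t^0=0$ on $B$, $\rho_t^0\geq0$ off $B$, and the density of $\rho^0_t$ on $B$ has profile $q$.
\item[(ii)] \emph{Saturation.} The infimum \eqref{eq:f} is restricted to densities $\rho\leq\Lambda_t$, and $\rho^0_t$ is the minimizer without this ceiling. Moreover $\rho_t^0\leq\Lambda_t$ off $B$, $\rho^0_t\geq c>0$ on $B$, and $\Lambda_t-\rho^0_t$ has profile $q$.
\item[(iii)] \emph{Birth.} $s\leq d/2$, $\rho^0_t\geq0$ has bounded energy and vanishes on $B$, $u^0_t\geq0$ off $B$, and $u^0_t$ has profile $q$.
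\end{enumerate}
If $\min q<0$, then as $t\downarrow0$
\[
F(t)\sim\begin{cases}
\JJ_{d,s}[q]\;\eps^2\ell^{\,d+2s}&\text{in cases (i) and (ii)},\\[2pt]
-\JJ_{d,-s}[q]\;\eps^2\ell^{\,d-2s}&\text{in case (iii), if }s<d/2,\\[2pt]
-\dfrac{(\eps\min q)^2}{2c_d\log(1/\ell)}&\text{in case (iii), if }s=d/2,
\end{cases}
\]
where $c_d=|S^{d-1}|/(2\pi)^d$.
\end{theorem}

\begin{proof}
Let $w$ be admissible in \eqref{eq:J} and $\nu$ in Lemma~\ref{lem:dual}. If $P_t$ is the slack, then $P_t+\eps\nu(\cdot/\ell)\geq0$ on $B$ for small $t$, by the definition of a profile.

(i) Insert $\eps\nu(\cdot/\ell)$ in \eqref{eq:U} and $w_t=\eps\ell^{2s}w(\cdot/\ell)$ in \eqref{eq:L}. By \eqref{eq:scale},
\[
-\int qw-\frac12|w|_s^2-o(1)\leq\frac{F}{\eps^2\ell^{d+2s}}\leq\frac12|\nu|_{-s}^2+o(1).
\]
Lemma~\ref{lem:dual} concludes.

(ii) The density $\rho^0-\eps\nu(\cdot/\ell)$ is admissible and gives the same upper bound. For any admissible $\rho$, the last term of \eqref{eq:expand} is nonnegative by minimality of $\rho^0$. Also
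\[
\frac12\|\rho-\rho^0\|^2\geq\int w_t(\rho^0-\rho)-\frac12\|w_t\|_*^2\geq-\int w_t(\Lambda_t-\rho^0)-\frac12\|w_t\|_*^2 ,
\]
which gives the same lower bound.

(iii) Let $s<d/2$. The two test functions exchange roles. The cloud $\eps\ell^{-2s}w(\cdot/\ell)$ has mass $M=O(\eps\ell^{d-2s})=o(\eps\ell^{d/2-s})$. Insert this cloud minus $M\rho^0$ in \eqref{eq:U}, and $\eps\nu(\cdot/\ell)$ in \eqref{eq:L}. We get
\[
-\frac12|\nu|_s^2-o(1)\leq\frac F{\eps^2\ell^{d-2s}}\leq\int qw+\frac12|w|_{-s}^2+o(1),
\]
and Lemma~\ref{lem:dual} applies with $\sigma=-s$.

Let $s=d/2$ and $L=\log(1/\ell)$. If $\int w=1$, the cloud $M\ell^{-d}w(\cdot/\ell)$ has energy $(c_d+o(1))LM^2$. So \eqref{eq:U} gives
\[
F\leq\tfrac12(c_d+o(1))LM^2+\eps M\Big(\int qw+o(1)\Big).
\]
Optimize over $M$ and concentrate $w$ near a minimum of $q$ to obtain the upper bound.

For the lower bound take a radial $0\leq\psi\in C_c^\infty(B)$, equal to $1$ near $0$, and put $\chi=\int_{C'\ell}^1\psi(\cdot/r)\,\de r/r$. For large $C'$ we have $\chi=L+O(1)$ on $B_{C\ell}$. Moreover
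\[
\hat\chi(k)=|k|^{-d}\int_{C'\ell|k|}^{|k|}\hat\psi(r)r^{d-1}\de r,\qquad\int_0^\infty\hat\psi(r)r^{d-1}\de r=\frac1{c_d},
\]
so $\|\chi\|_*^2\leq(1+o(1))L/c_d$. Now use \eqref{eq:L} with $(1+o(1))\,\eps\,|\min q|\,\chi/L$.
\end{proof}

In case (ii) no continuation is needed. Suppose that the free equilibrium density is continuous and has a unique global maximum, at an interior point where it is $C^2$ with Hessian $-H<0$. Then the ceiling $\Lambda_t=\max\rho-t$ costs
\[
F(t)\sim\JJ_{d,s}\big[\tfrac12y\cdot Hy-1\big]\,t^{2+d/2+s}.
\]
For a log-gas, such a Douglas--Kazakov transition thus has order $d+2$.

As a check on the constant, Theorem~\ref{th:ellipsoid} gives $\JJ_{1,1/2}[\frac12\lambda y^2-1]=\pi/(3\lambda)$. The kernel $-\log|x|$ contributes a further factor $\pi$. With the local data of the density $(1+g\cos x)/2\pi$ we find $F\sim(g-1)^3/12$, the Gross--Witten value \cite{GW}.

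\section{Yukawa interaction}

We now turn to the kernels of \cite{CFLV}, normalized as
\[
\D\Phi=\delta,\qquad\D=-\Delta+m^2,\qquad m\geq0,\quad d\geq2 .
\]
Let $K$ be a ball and let $V_t(x)$ be smooth in $(t,x)$. Denote by $\rho_0$, $u_0$, $\mu_0$ the equilibrium data at $t=0$, and assume that $S=\supp\rho_0$ lies in the interior of $K$. By the regularity theory of the obstacle problem \cite{Ca}, $u_0$ is $C^{1,1}$ and $\rho_0=g_0\mathbf 1_S$, where $g_0=\D(\mu_0-V_0)$.

We call the droplet \emph{regular} if $S$ is a smoothly bounded region, $g_0>0$ on $S$, and $u_0>0$ on $K\setminus S$. We allow these conditions to fail at finitely many \emph{defects}. In coordinates centred at the defect, these are of three types.
\begin{itemize}
\item \emph{Cavity:} an interior point of $S$ where $P_0=g_0$ vanishes.
\item \emph{Birth:} an interior point of $K\setminus S$ where $P_0=u_0$ vanishes.
\item \emph{Neck:} a point near which $S=\{\phi^-(x')\leq x_d\leq\phi^+(x')\}$, where $x'\in\R^{d-1}$ and the $\phi^\pm$ are smooth and vanish at $0$ with their gradients. Here $g_0(0)>0$, and $P_0(x')=\int_{\phi^-}^{\phi^+}g_0\,\de x_d$.
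\end{itemize}
In each case we require $P_0=Q+o(|\cdot|^{2p})$, where $Q$ is a homogeneous polynomial of degree $2p$, positive away from $0$. The defect is \emph{nondegenerate} if $p=1$. When a neck breaks, the droplet is cut if $d=2$ and perforated if $d\geq3$.

How can a droplet be continued past a neck? We let its two sides cross. Let $M$ be the closure of $\R^d\setminus S$, with each neck point counted twice. It is a manifold with smooth compact boundary $\Gamma$, immersed in $\R^d$. Enlarge it by a thin collar, still immersed. Let $\mathbf n$ be the normal pointing into $M$, and $\dn$ the derivative along the normal lines. A small function $a_t$ on $\Gamma$ moves the boundary to $\Gamma_t=\{x+a_t(x)\mathbf n(x)\}$ and $M$ to $M_t$. Put
\[
I_t(x)=1-\#\{\text{preimages of $x$ in }M_t\}.
\]
This is the indicator of the displaced droplet, except that it equals $-1$ where two sides have crossed. Below, $O(t^\infty)$ means $O(|t|^j)$ for every $j$.

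\begin{lemma}\label{lem:branch}
There are smooth families $a_t$, $\mu_t$ and $u_t\in C^\infty(M_t)$, starting from $0$, $\mu_0$ and $u_0$, with $u_t=\dn u_t=0$ on $\Gamma_t$, and a smooth family $g_t=(1+O(t^\infty))\D(\mu_t-V_t)$, such that
\[
\rho^0_t=g_tI_t,\qquad u^0_t(x)=\sum_{\text{preimages $y\in M_t$ of }x}u_t(y)
\]
is a reference state for a potential that differs from $V_t$ by $O(t^\infty)$, uniformly on $K$. Its energy is $\freg(t)+\frac12\int u_t^0\,\de\rho_t^0+O(t^\infty)$, where $\freg$ is smooth.
\end{lemma}

\begin{proof}
We look for formal series
\[
a_t=\sum_{j\geq1}a^{(j)}t^j,\qquad\mu_t=\sum_{j\geq0}\mu^{(j)}t^j,\qquad u_t=V_t-\mu_t+\sum_{j\geq0}U^{(j)}t^j .
\]
Each $U^{(j)}$ is to solve $\D U^{(j)}=0$ on $M$ and to vanish at infinity, up to a multiple of $\log|x|$ when $(d,m)=(2,0)$. It is smooth up to $\Gamma$ by elliptic regularity, and we extend it smoothly to the collar. We start from $U^{(0)}=\Phi*\rho_0$ and impose
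\begin{equation}
u_t=\dn u_t=0\ \text{ on }\Gamma_t,\qquad\int\D(\mu_t-V_t)\,I_t=1 .
\label{eq:fb}
\end{equation}
On $\Gamma$ we have $u_0=|\nabla u_0|=0$ and $\dn^2u_0=g_0>0$. At order $t^j$, conditions \eqref{eq:fb} therefore prescribe, in terms of lower orders, the three quantities
\[
\big(U^{(j)}-\mu^{(j)}\big)\big|_\Gamma,\qquad
g_0a^{(j)}+\dn U^{(j)}\big|_\Gamma,\qquad
m^2|S|\,\mu^{(j)}+\int_\Gamma g_0a^{(j)} .
\]
Given $\mu^{(j)}$, the first is a Dirichlet problem for $U^{(j)}$, and the second then yields $a^{(j)}$. The third becomes a linear equation for $\mu^{(j)}$. Its coefficient is $m^2|S|+\int_M(|\nabla e|^2+m^2e^2)>0$, where $e$ is the decaying solution equal to $1$ on $\Gamma$.

If $(d,m)=(2,0)$, the Dirichlet problem instead determines $U^{(j)}-\mu^{(j)}$ up to a multiple of the Green function with pole at infinity. The third condition fixes that multiple, and $\mu^{(j)}$ is chosen to cancel the constant term at infinity.

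Sum the series by Borel's lemma. Then \eqref{eq:fb} holds up to $O(t^\infty)$. So does the equation $\D u_t=\D(V_t-\mu_t)$ on $M_t$, with an error supported near $\Gamma$, because each $\D U^{(j)}$ is flat at $\Gamma$. A correction of $u_t$ of size $O(t^\infty)$ near $\Gamma$ makes the boundary conditions exact. Then $u^0_t$ is $C^{1,1}$ and
\[
\D(u_t^0-V_t+\mu_t)=\D(\mu_t-V_t)\,I_t+O(t^\infty).
\]
Normalize $g_t$ so that $\rho_t^0$ has mass one. By Liouville's theorem, $u^0_t=\Phi*\rho^0_t+V_t-\mu_t+O(t^\infty)$ on $K$, and we absorb the error into the potential. Integrating this identity against $\rho^0_t$ gives the energy, with $\freg=\frac12\mu_t+\frac12\int V_tg_tI_t$. The last integral is an integral over $K$ minus an integral over the part of $M_t$ lying over $K$. It is therefore smooth in $t$.
\end{proof}

The slack $P_0$ now extends to a smooth family $P_t$: it is $g_t$, $u_t$, or the signed integral $\int_{\phi_t^-}^{\phi_t^+}g_t\,\de x_d$, where $\phi_t^\pm$ describe the two sheets of $\Gamma_t$. Put $b=-\partial_tP_t(0)|_{t=0}$. This number involves only the linear response. With a dot for $\partial_t$ at $t=0$,
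\[
b=\D(\dot V-\dot\mu)(0)\ \ \text{(cavity)},\qquad b=-\dot u(0)\ \ \text{(birth)},\qquad b=\sum_\pm\dn\dot u(0^\pm)\ \ \text{(neck)} .
\]
The defect is \emph{crossed transversally} if $b\neq0$.

\begin{theorem}\label{th:yukawa}
If the droplet is regular, then $f=\freg+O(t^\infty)$. Suppose instead that it has exactly one defect, with $b\neq0$, and put $\eps=bt$. Then $f=\freg+O(t^\infty)$ for $\eps<0$, and as $\eps\downarrow0$
\[
f-\freg\sim\begin{cases}
\JJ_{d,1}[Q-1]\;\eps^{2+(d+2)/(2p)}&\text{for a cavity},\\[2pt]
-\JJ_{d,-1}[Q-1]\;\eps^{2+(d-2)/(2p)}&\text{for a birth, }d\geq3,\\[2pt]
-2\pi p\,\eps^2/\log(1/\eps)&\text{for a birth, }d=2,\\[2pt]
\frac12\JJ_{d-1,1/2}[Q-1]\;\eps^{2+d/(2p)}&\text{for a neck}.
\end{cases}
\]
If the defects are finitely many necks, with the same $p$ and with nonzero values of $b$ of the same sign, their contributions add.
\end{theorem}

\begin{proof}
Changing the potential by $O(t^\infty)$ changes $f$ by $O(t^\infty)$, so we may work with the potential of Lemma~\ref{lem:branch}. Since $\dn^2u_0>0$ on $\Gamma$, we have $u_t\asymp\operatorname{dist}(\cdot,\Gamma_t)^2$ near $\Gamma_t$. Hence, for small $t$, $u^0_t\geq0$ on $K$ except near a birth point, and $\rho^0_t\geq0$ except near a cavity or a neck.

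If there is no defect, or if $\eps<0$, then no inequality is violated and $\rho_t^0$ is the minimizer. If $\eps>0$, then $P_t$ has profile $q=Q-1$ with $\ell=\eps^{1/(2p)}$. For a cavity or a birth, Theorem~\ref{th:general} with $s=1$ finishes the proof.

Consider a neck. In any region $|x'|\leq C\ell$ we have $\phi_t^\pm=O(\ell^2)$ and $\phi_t^+-\phi_t^-=O(\eps)$. Within $O(\eps)$ of the sheets, $u^0=O(\eps^2)$. The product $u^0\rho^0$ is supported where the sheets have crossed, so
\begin{equation}
\int u^0\,\de\rho^0=O(\eps^3\ell^{d-1})=o(\eps^2\ell^d).
\label{eq:lens}
\end{equation}
It remains to show that $F\sim\frac12\JJ_{d-1,1/2}[q]\,\eps^2\ell^d$.

\emph{Upper bound.} Let $\nu$ be admissible in Lemma~\ref{lem:dual} on $\R^{d-1}$. Move the upper sheet by $O(\eps)$ so that the column over $x'$ contains the mass $P_t(x')+\eps\nu(x'/\ell)\geq0$, still with density $g_t$. This gives a probability measure $\rho$, and $\int u^0\de(\rho-\rho^0)=o(\eps^2\ell^d)$ as in \eqref{eq:lens}.

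The difference $\rho-\rho^0$ has the same column masses as the flat layer $\eta=\eps\nu(x'/\ell)\delta(x_d)$. Thus $\rho-\rho^0-\eta=\partial_dX$, where $X=O(\eps)$ is supported on a set of volume $O(\ell^{d+1})$. By \eqref{eq:dirichlet} this term has energy $o(\eps^2\ell^d)$. On a hyperplane, $\Phi$ has the symbol $\frac12(|k'|^2+m^2)^{-1/2}$, so $\|\eta\|^2\leq\frac12\eps^2\ell^d|\nu|^2_{-1/2}$. Therefore
\[
F\leq\tfrac12\eps^2\ell^d\big(\tfrac12|\nu|_{-1/2}^2+o(1)\big).
\]

\emph{Lower bound.} Let $0\leq w\in C_c^\infty(\R^{d-1})$. Its harmonic extension to both half-spaces is nonnegative, decays like $|x|^{1-d}$, and has Dirichlet integral $2|w|_{1/2}^2$. Cutting it off far away, we get an extension $0\leq W\in H^1\cap C_c$ with $\int|\nabla W|^2\leq2|w|_{1/2}^2+\delta$, for any given $\delta>0$.

Insert $\frac12\eps\ell\,W(\cdot/\ell)$ in \eqref{eq:L}. In each column $\rho^0$ has one sign and lies within $o(\ell)$ of the hyperplane. With \eqref{eq:dirichlet} and \eqref{eq:lens}, this gives
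\[
F\geq\tfrac12\eps^2\ell^d\Big(-\int qw-\tfrac12|w|_{1/2}^2-\delta-o(1)\Big).
\]
Lemma~\ref{lem:dual} concludes.

For several necks, add the test functions. Those in the lower bound have disjoint supports. The flat layers are neutral and a fixed distance apart, so their mutual energy is $O(\eps^2\ell^{2d})$.
\end{proof}

For $p=1$ the constants $\JJ$ are given by \eqref{eq:amplitude}. Once $b$ and $Q$ are known, the screening length does not enter the singular term. The operator $(-\Delta)^{1/2}$ at a neck is the one that appears, as a thin obstacle problem, in the blow-up analysis of singular points \cite{FS}. In the plane, a neck with $Q=\frac12\lambda x_1^2$ costs $\pi\eps^3/(6\lambda)$. So a third-order splitting, as found in the solvable model of \cite{BBLM,BSY}, occurs at every nondegenerate, transversally crossed neck of an otherwise regular planar droplet.

\section{Coulomb interaction}

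Can anything else happen? For the planar Coulomb gas in an analytic trap of varying strength we can answer completely. In this section $m=0$, $K$ is a ball,
\[
V_t=(1-t)V,\qquad\Delta V>0\ \text{ on }K,
\]
and the contact set $Z=\{x\in K:u_0(x)=0\}$ lies in the interior of $K$. Since $u_0$ is subharmonic, the complement of $Z$ has no bounded component.

Let $d=2$ and let $V$ be real-analytic. Sakai's regularity theorem \cite{Sa1,Sa2} states that every point of $\partial Z$ is of one of four types. We attach an \emph{index} to each.
\begin{itemize}
\item \emph{Regular point.} Locally $Z$ is one side of an analytic arc. The index is $0$.
\item \emph{Double point.} Locally $Z$ is the region between two distinct tangent analytic arcs. Its thickness at distance $r$ is $\asymp r^{2p}$, and the index is $p\geq1$.
\item \emph{Cusp.} Locally the complement of $Z$ is the image of a half-disc $\{|\zeta|<r_0,\ \operatorname{Im}\zeta>0\}$ under a map $T$ that is holomorphic in the full disc, is injective on the closed half-disc, and has $T'(0)=0\neq T''(0)$. As we check below, the thickness of $Z$ is $\asymp r^{p-1/2}$ for an integer $p\geq2$, which is the index.
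\item \emph{Degenerate point.} Locally $Z$ is a point or an analytic arc. The index is $\infty$.
\end{itemize}
If there are no degenerate points, compactness shows that there are finitely many double points and cusps.

\begin{theorem}\label{th:plane}
Under these assumptions, let $p$ be the largest index of a point of $\partial Z$. If $p=0$, there is no transition at $t=0$. Otherwise there is one, and its order is exactly
\[
2+\frac1p .
\]
In particular the order never exceeds three. It equals three if and only if every singular point is a double point with quadratic contact.
\end{theorem}

\begin{proof}
\emph{Step 1: a linear reference state.} We use the first variation familiar from the work of Buyarov and Rakhmanov on the line \cite{BR}. Let $\omega$ be the equilibrium probability measure of the conductor $S=\supp\rho_0$. Let $h=\mathrm{const}-\Phi*\omega$, normalized to vanish on $S$. It is positive off $S$. Put
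\begin{equation}
\rho^0=(1-t)\rho_0+t\omega,\qquad u^0=(1-t)u_0-th .
\label{eq:linear}
\end{equation}
This is a reference state for $V_t$ whose energy is a polynomial in $t$. So $f$ and $F$ have the same order.

For $t<0$ we have $u^0\geq0$, and hence $F\geq0$. For small $t>0$ we have $\rho^0\geq0$, and hence $F\leq0$. Also $F=O(t^2)$, by \eqref{eq:U} with $\nu=\rho_0-\rho^0$ and \eqref{eq:L} with $w=th$. If $F=c_2t^2+o(t^2)$, the two signs force $c_2=0$. Consequently:
\begin{equation}
\text{if $F(t)\leq-ct^\gamma$ as $t\downarrow0$, with $2<\gamma<3$, then the order lies in $[2,\gamma]$.}
\label{eq:criterion}
\end{equation}

\emph{Step 2: the cases $p=0,1,\infty$.} If $p=0$, apply Theorem~\ref{th:yukawa}. If $p=1$, the defects are nondegenerate necks and $\dot u=-u_0-h$. Hopf's lemma gives $b<0$ at each of them, so Theorem~\ref{th:yukawa} gives the order $3$.

A degenerate point lies outside $S$, so $h>0$ there. For $t>0$ we then have $u^0\leq-ct$ on a disc of radius $c\sqrt t$. Move a fraction $M$ of $\rho_0$ uniformly onto this disc. By \eqref{eq:U}, $F\leq-ctM+CM^2\log(1/t)$, and so $F\leq-c't^2/\log(1/t)$. By \eqref{eq:criterion} the order is $2$.

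From now on $2\leq p<\infty$, so that $Z=S$. Put $\delta=|t|^{1/p}$ and note that $|t|\leq\delta^2$. We prove that $|F|\leq Ct^2\delta$ on both sides of $t=0$, and that $|F|\geq ct^2\delta$ on at least one side. Since $2+1/p$ is not an integer, this gives the theorem.

\emph{Step 3: local estimates.} Near a regular point, and on each side of a double point, $u_0\asymp\operatorname{dist}(\cdot,S)^2$ and $h\asymp\operatorname{dist}(\cdot,S)$. The density of $\omega$ with respect to arclength is $\asymp1$ there.

At a cusp, choose coordinates with $z=x+iy=T(\zeta)=\zeta^2+O(\zeta^3)$, and write $\zeta=\xi+i\eta$. By reflection and Hopf's lemma, $h\asymp\eta$, and $\omega$ has density $\asymp|z|^{-1/2}$. The boundary can be reparametrized as
\[
x=\tau^2,\qquad y=Y(\tau^2)+\tau^{2j-1}Y_1(\tau^2),
\]
with $Y,Y_1$ analytic, $Y_1(0)\neq0$ and $j\geq2$. Indeed $y=O(\tau^3)$, and its odd part is not identically zero because $T$ is injective. So the index is $j$.

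Let $\mathcal L$ be the analytic arc $y=Y(x)$. By the Cauchy--Kovalevskaya theorem there is a solution $v$ of $\Delta v=\Delta V$ with zero Cauchy data on $\mathcal L$, and $v\asymp\operatorname{dist}(\cdot,\mathcal L)^2$. The function $\partial_z(u_0-v)\circ T$ is holomorphic in the half-disc. On the real axis it equals $-\partial_zv\circ T$, which is real-analytic and of modulus $\asymp|\xi|^{2j-1}$. It therefore extends holomorphically, with a zero of exact order $2j-1$.

On the real axis, $u_0-v=O(|\xi|^{4j-2})=O(|\xi|^{2j+2})$. Integrating, we conclude that
\[
u_0=v+\kappa\operatorname{Im}\zeta^{2j+1}+O(|\zeta|^{2j+2}),\qquad\kappa\in\R\setminus\{0\}.
\]
On $\mathcal L^-=\mathcal L\cap\{x<0\}$ we have $v=0$ and $\arg\zeta\to\pi/2$. Since $u_0\geq0$, the second term is positive in this direction. Hence
\begin{equation}
u_0\geq c|\zeta|^{2j+1}\ \text{ in a sector around }\arg\zeta=\tfrac\pi2,\qquad u_0\leq C|\zeta|^{2j+1}\ \text{ on }\mathcal L^- .
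\label{eq:valley}
\end{equation}
Also, $u_0\circ T$ is real-analytic and vanishes to second order on the real axis. Comparing leading terms, it equals $\eta^2\big(2\Delta V(0)\xi^2+O(|\zeta|^3)\big)$. Hence
\begin{equation}
u_0\geq c|\zeta|^2\eta^2\quad\text{outside that sector.}
\label{eq:side}
\end{equation}

\emph{Step 4: $|F|\geq ct^2\delta$ on one side.} Suppose that a double point has index $p$, and let $t<0$. Take $r=a\sqrt\delta$ with $a$ small, and let $w\geq0$ be a bump of height $\lambda$ and radius $r$ at that point. Then
\[
-\int w\,\de\rho^0\geq\lambda(c|t|r-Cr^{2p+1})\geq c'\lambda|t|r,\qquad\|w\|_*^2\leq C\lambda^2 .
\]
Optimizing $\lambda$ in \eqref{eq:L} gives $F\geq ct^2\delta$.

Suppose that a cusp has index $p$, and let $t>0$. Take $r=a\delta$ with $a$ small. By \eqref{eq:valley}, $u^0\leq-ct\sqrt r$ on $\mathcal L^-\cap\{r<|z|<2r\}$. Let $\nu_1$ be normalized arclength on this arc, and $\nu_2$ the normalized restriction of $\omega$ to $\{|z|<r\}$. The logarithmic energy of a neutral measure is scale invariant, so $\|\nu_1-\nu_2\|\leq C$. Since $\omega(|z|<r)\asymp\sqrt r$, the measure $a't\sqrt r\,(\nu_1-\nu_2)$ is admissible in \eqref{eq:U} for small $a'$. It gives $F\leq-ct^2\delta$.

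\emph{Step 5: $F\geq-Ct^2\delta$ for $t>0$.} By Step 3, in particular \eqref{eq:valley} and \eqref{eq:side}, and since $t\leq\delta^2$, the set $\{u^0<0\}\cap K$ is covered by the layer $\{h\leq C\delta\}$ and the half-discs $\{|\zeta|\leq C\sqrt\delta\}$ at the cusps.

The function $t\min(h,2C\delta-h)_+$ equals $th$ on the layer. Its Dirichlet integral is $2Ct^2\delta$, because $h$ has unit flux. At a cusp, multiply $th$ by a cutoff on the scale $|\zeta|\sim\sqrt\delta$ that equals $1$ on the half-disc. By conformal invariance, the product has Dirichlet integral $O(t^2\delta)$. The maximum $w$ of these functions vanishes on $S$ and satisfies $u^0+w\geq0$ on $K$. Now apply \eqref{eq:L} and \eqref{eq:dirichlet}.

\emph{Step 6: $F\leq Ct^2\delta$ for $t<0$.} It suffices to find a probability measure $\tilde\omega$ with
\[
|t|\,\tilde\omega\leq\rho_0,\qquad\|\tilde\omega-\omega\|^2\leq C\delta,
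\]
and to use $\nu=|t|(\omega-\tilde\omega)$ in \eqref{eq:U}. Fix a large constant $R$. Put $r=R\sqrt\delta$ at each double point and $r=R\delta$ at each cusp. The part of $\omega$ within distance $r$ of the point has mass $O(\sqrt\delta)$. Redistribute it, proportionally to $\omega$, over the distances between $r$ and $2r$. By scale invariance the resulting measure $\omega'$ satisfies $\|\omega'-\omega\|^2=O(\delta)$. Also $\omega'\leq C\omega$, with $C$ independent of $R$.

Let $\vartheta$ be the arclength density of $\omega'$. Spread $\omega'$ uniformly along the inward normals, to the depth $C_1|t|\vartheta$, where $C_1=4/\min_K\Delta V$. At distance $x\geq r$ from a singular point of index $j\leq p$, the ratio of this depth to the thickness of $S$ is $O(|t|x^{-2j})$ for a double point and $O(|t|x^{-j})$ for a cusp. Both are $O(1/R)$. The product of depth and curvature tends to zero.

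For large $R$ and small $t$, the normal segments are therefore disjoint and contained in $S$, and the Jacobian is close to $1$. So the spread measure $\tilde\omega$ satisfies $|t|\tilde\omega\leq\rho_0$. Finally, $\tilde\omega-\omega'=\operatorname{div}X$, where $X$ is directed along the segments and $|X|\leq C\vartheta$. By \eqref{eq:dirichlet},
\[
\|\tilde\omega-\omega'\|^2\leq C|t|\int_{\partial S}\vartheta^3\leq C|t|\,\delta^{-1/2}\leq C\delta .\qedhere
\]
\end{proof}

In three dimensions there is a further possibility. At a singular point of the free boundary, $u_0=\frac12x\cdot Hx+o(|x|^2)$ with $H\geq0$ \cite{Ca}. A neck has $\operatorname{rank}H=1$ and a nondegenerate birth has $\operatorname{rank}H=3$. The case $\operatorname{rank}H=2$ includes two components that meet along a thinning filament. Here we obtain only a bound, but it rules out a third-order transition.

\begin{proposition}\label{prop:3d}
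Let $d=3$, let $V$ be smooth, and keep the assumptions made at the start of this section. If $u_0=\frac12x\cdot Hx+o(|x|^2)$ at some point, with $\operatorname{rank}H\geq2$, then there is a transition at $t=0$, of order between $2$ and $5/2$.
\end{proposition}

\begin{proof}
Step 1 above is unchanged, except that $h$ vanishes on $S$ only up to a set of zero capacity. Take a line containing $\ker H$ and a thin double cone around it. Near the point, $u_0>0$ outside the open cone (the vertex excepted), and hence $h>0$ there.

The exterior of the cone carries a positive harmonic function that vanishes on the cone and is homogeneous of some degree $\alpha$. As the cone narrows, $\alpha\to0$, because points have zero capacity on $S^2$. By the maximum principle, for every small $r$ we have $h\geq cr^\alpha$ on a ball of radius $r/4$ at distance $r$ from the point.

For $t>0$ and $r=at^{1/(2-\alpha)}$ with $a$ small, \eqref{eq:linear} gives $u^0\leq-ctr^\alpha$ on this ball. Moving a fraction $M$ of $\rho_0$ onto it gives $F\leq-ctr^\alpha M+CM^2/r$. Thus
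\[
F\leq-c't^{2+(1+2\alpha)/(2-\alpha)} .
\]
Apply \eqref{eq:criterion} and let $\alpha\to0$.
\end{proof}

\section{Conclusions}

Saturation, the opening of a cavity, the birth of a component and the breaking of a neck are four instances of the local problem \eqref{eq:J}. At a nondegenerate, transversally crossed defect their exponent is $2+n/2+\sigma$, and for $|\sigma|\leq1$ their amplitude follows from the single formula \eqref{eq:amplitude}, apart from the logarithmic births. Like the pushed-to-pulled exponent, these exponents do not depend on the range of the interaction. Unlike it, they depend on the dimension and on the singularity of the kernel. The third order shared by the Gross--Witten and Douglas--Kazakov transitions and by planar necks comes from their common value $(n,\sigma)=(1,\frac12)$.

Several questions remain open. We do not know whether the bound $5/2$ of Proposition~\ref{prop:3d} is attained at a generic merger in three dimensions. For nonlocal kernels with a free edge, an analogue of Lemma~\ref{lem:branch} would supply the reference states assumed in Theorem~\ref{th:general}(i) and (iii). It would also be interesting to find the finite-$N$ crossover functions attached to the other pairs $(n,\sigma)$.

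\end{document}
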